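\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand\eop{\hfill$\Box$\\}
\newcommand\nst{n_{\rm st}}
\newcommand\X{{\cal X}}
\newcommand\Hol{{\cal O}}
\newcommand\thb{\overline{\theta}}
\newcommand\LSn{\widehat{\theta}_n^{\rm (LS)}}
\newcommand\asto{\,\stackrel{\rm a.s.}{\longrightarrow}\,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Convergence of least squares estimators in the adaptive Wynn algorithm
for analytic regression models of infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freise, Gaffke, and Schwabe proved that least squares estimators are strongly consistent in the
adaptive Wynn algorithm under a condition of `saturated identifiability'. It is shown here that
analytic models with sufficiently many parameters need no condition of this kind. We consider the
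ridge form of the algorithm, which admits a parameter of infinite dimension. The main assumptions are
compactness of the parameter space and of the experimental region in $\mathbb{R}^d$, martingale
difference errors, and uniformly bounded holomorphic extensions of the mean response and of its
linearizations as functions of the design point. Let $p(\delta)$ be the number of parameter directions
which every linearization resolves at precision $\delta$, and let $\lambda$ be the lower limit of
$p(\delta)/(\log(1/\delta))^{d-1}$ as $\delta\to0$. If $\lambda=\infty$ and the whole response function
determines the parameter, then the least squares estimators are strongly consistent, whichever
estimators steer the algorithm. For $d=1$ the condition $\lambda=\infty$ just says that the
linearizations have infinite rank. The threshold is sharp: for finite $\lambda$ the limiting error of
the fitted response is at most of order $e^{-c\lambda}$, and there are models in which no estimator
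can guarantee less than $e^{-C\lambda}$. The result is applied to the Calder\'on problem in the disc with two
movable point electrodes, for log-conductivities from a Sobolev ball which vanish near the boundary.
There the fitted response converges at a polynomial rate and the conductivity at a logarithmic rate.
\end{abstract}

\section{Introduction}
Wynn's algorithm \cite{Wynn} builds a D-optimal design for a linear model by repeatedly adding a point
at which the variance of prediction is largest. In a nonlinear model the same step can be taken after
linearizing at the current parameter estimate. This is the adaptive Wynn algorithm. Its weak spot is
that a linearization says nothing about distant parameter points. The algorithm may keep returning to
design points at which a wrong parameter has the same mean response as the true one.
Pronzato \cite{Pronzato}, for finite regions, and Freise, Gaffke, and Schwabe \cite{FGS}, for compact
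regions, excluded this by the condition of saturated identifiability (SI): in a model with $p$ parameters,
the responses of two different parameter points never agree at $p$ distinct design points. It is shown in
\cite{FGS} that the designs keep positive mass on $p$ separated sets, whichever estimates are plugged in.
Strong consistency of the least squares estimators follows from this.

Condition (SI) is strong. For a linear model with $p\ge2$ it fails on every region with an interior point in
$\mathbb{R}^d$, $d\ge2$, since two design points can then be interchanged without meeting. It has no
meaning when the parameter is an unknown function, although linearized design criteria are in common use
for such parameters, see MacKay \cite{MacKay}, Hyv\"onen, Sepp\"anen, and Staboulis \cite{HSS}, and the
review of Alexanderian \cite{Alex}. In the present paper we show that in models which are analytic in the
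design variable a large number of parameters removes the weak spot, and we determine how many are needed.

Let $\mu(x,\theta)$ be the mean response at the design point $x\in\X$ under the parameter point
$\theta\in\Theta$. Let $H$ be a real separable Hilbert space, of finite or infinite dimension, and let
functions $f_\theta:\X\to H$, $\theta\in\Theta$, be given. We write
\[
g_{\theta,h}(x)=\langle f_\theta(x),h\rangle,\qquad h\in H.
\]
In applications $f_\theta(x)$ is the gradient of $\mu(x,\theta)$ w.r.t.\ $\theta$, so that $g_{\theta,h}$ is
the linearized response in direction $h$. As in \cite{FGS}, the convergence results do not require any
relation between $\mu$ and $f_\theta$. Our basic conditions are the following, where $U$ is a connected
open subset of $\mathbb{C}^d$ and $b$ is a positive constant.
\begin{itemize}
\item[(B1)] $\X$ is a compact subset of $\mathbb{R}^d$ with nonempty interior, and $\X\subseteq U$.
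\item[(B2)] $\Theta$ is compact under a metric ${\rm d}_\Theta$.
\item[(B3)] $\mu$ is continuous on $\X\times\Theta$. Each function $\mu(\cdot,\theta)$ has a holomorphic
extension to $U$ of modulus at most $b$.
\item[(B4)] The map $(x,\theta)\mapsto f_\theta(x)$ is continuous on $\X\times\Theta$. Each function
$g_{\theta,h}$ has a holomorphic extension to $U$ of modulus at most $b\Vert h\Vert$.
\end{itemize}
By (B1) the extensions are unique, and they are denoted by the same symbols. The supremum of $|g|$ over a set
$S$ is written $\Vert g\Vert_S$. For points $x_1,\ldots,x_n\in\X$, forming the design $\xi_n$, the information
operator and the variance function at $\theta$ are
\[
M(\xi_n,\theta)=\frac1n\sum_{i=1}^nf_\theta(x_i)\otimes f_\theta(x_i),\qquad
v_n(x,\theta)=\bigl\langle f_\theta(x),\bigl(I+nM(\xi_n,\theta)\bigr)^{-1}f_\theta(x)\bigr\rangle,
\]
and $v_0(x,\theta)=\Vert f_\theta(x)\Vert^2$. The identity $I$ takes the place of a nonsingular starting design,
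which does not exist in infinite dimension. In Bayesian terms, $v_n$ is the posterior variance of the linearized
response under a Gaussian prior with Cameron--Martin space $H$.\\[1ex]
\underbar{Adaptive Wynn algorithm.}
\begin{itemize}
\item[(o)] {\em Initialization:} Choose any $\nst\ge1$ points $x_1,\ldots,x_{\nst}\in\X$ and observe responses
$y_1,\ldots,y_{\nst}$ there.
\item[(i)] {\em Iteration:} For $n\ge\nst$ compute an estimate
$\theta_n=\widehat{\theta}_n(x_1,y_1,\ldots,x_n,y_n)\in\Theta$, choose
\begin{equation}
x_{n+1}\in\arg\max_{x\in\X}v_n(x,\theta_n),\label{eq-rule}
\end{equation}
and observe a response $y_{n+1}$ at that point.\eop
\end{itemize}
The adaptive estimators $\widehat\theta_n$ are arbitrary. Of the rule (\ref{eq-rule}) the convergence proofs use only
the following property of being `greedy', which it has with $\kappa=a=1$.
\begin{itemize}
\item[(G)] There are constants $\kappa>0$ and $a\ge1$ such that on every path
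\[
v_n(x_{n+1},\theta_n)\ \ge\ \kappa\,\Bigl(\max_{x\in\X}v_n(x,\theta_n)\Bigr)^a\quad\mbox{for all }n\ge\nst.
\]
\end{itemize}
A remark in Section 2 shows that greedy A-optimal rules are covered as well, under a boundedness condition.

For $\delta>0$ define the {\em effective dimension} $p(\delta)$ as the largest integer $k\ge0$ with the following
property: for every $\theta\in\Theta$ there is a $k$-dimensional subspace $L\subseteq H$ such that
\begin{equation}
\Vert g_{\theta,h}\Vert_\X\ \ge\ \delta\Vert h\Vert\quad\mbox{for all }h\in L.\label{eq-L}
\end{equation}
For example, $p(\delta)\ge k$ if at each $\theta$ the information operator of some design has $k$ eigenvalues of size
at least $\delta^2$. Put
\[
\lambda=\liminf_{\delta\to0}\frac{p(\delta)}{(\log(1/\delta))^{d-1}}\ \in[0,\infty].
\]
We replace (SI) by plain identifiability (I) and a condition (ED) on the effective dimension. Polynomial rates need the
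stronger condition (ED'), which asks for the largest order of growth that (B4) permits.
\begin{itemize}
\item[(I)] If $\mu(x,\theta)=\mu(x,\theta')$ for all $x\in\X$, then $\theta=\theta'$.
\item[(ED)] $\lambda=\infty$.
\item[(ED')] $\liminf_{\delta\to0}p(\delta)/(\log(1/\delta))^{d}>0$.
\end{itemize}
Under (B1)--(B4), (G), and the martingale difference model for the errors stated in Section 3, the results are as follows.
Conditions (I) and (ED) imply strong consistency of the least squares estimators (Theorem \ref{th-main}). For $d=1$, (ED)
holds as soon as each $f_\theta(\X)$ spans a space of infinite dimension (Corollary \ref{cor-one}). For finite $\lambda$
the limiting error of the fitted response is at most $2b\,e^{-c_*\lambda}$. Under (ED') the fitted response converges at a
polynomial rate, and the designs attain the optimal order of the D-criterion at all parameter points simultaneously
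(Theorem \ref{th-opt}). In Section 4 we show, for every $d$, that no finite lower bound on $\lambda$ can replace (ED), and that the
exponential dependence on $\lambda$ is correct. In Section 5 we verify (ED') for a planar Calder\'on problem.
We do not determine the best exponents in the rates, and we prove no analogue of the asymptotic normality or of the exact
asymptotic D-optimality obtained in \cite{FGS}.

The mechanism is this. Two different response functions are close to each other only near an analytic hypersurface.
At precision $\delta$, bounded holomorphic functions have only $O((\log(1/\delta))^{d-1})$ degrees of freedom there.
If the linearized model has more, then one of its directions is invisible from the hypersurface, and the algorithm has to
leave it. The difference of the two responses need not lie in the range of any linearization, and the linearization may
change arbitrarily from step to step.

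We comment on earlier work. The plan of proving a property of all paths first, and a uniform bound on the noise afterwards,
is that of \cite{FGS}. Other consistency results for linearized adaptive design concern finitely many parameters. They rest on
a growing initial experiment (Chaudhuri and Mykland \cite{CM}), on (SI) or a generalized linear structure (Freise, Gaffke, and
Schwabe \cite{FGS-GLM,FGS-p}), or on a related structure for finitely many experiments (Li and Zhao \cite{LZ}).
Consistency is also known for rules which use the exact posterior distribution, see Paninski \cite{Paninski} and, for Gaussian
process regression, Bect, Bachoc, and Ginsbourger \cite{BBG}. Greedy design for linear inverse problems is treated by Alexanderian
and Maio \cite{AM}. The statistical theory of the Calder\'on problem by Abraham and Nickl \cite{AN} and Bohr \cite{Bohr} deals
with nonadaptive measurements. We know of no earlier consistency theorem for linearized adaptive design in nonlinear inverse
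problems of infinite dimension.

Section 2 contains the deterministic part of the argument.

\section{Auxiliary results}
Conditions (B1)--(B4) are in force throughout Sections 2 and 3. Let $\Hol$ be the space of bounded holomorphic functions on $U$, and let
$\Hol_1=\{g\in\Hol:\Vert g\Vert_U\le1\}$. By $P(z,\rho)$ we denote the closed polydisc with center $z$ and all radii equal to $\rho>0$.

We use two standard facts. The first is the two-constants theorem, see e.g.\ Klimek \cite{Klimek}. If $S\subseteq U$ is compact and
$E\subseteq U$ is a polydisc or a nondegenerate cube of $\mathbb{R}^d$, then there is an $s\in(0,1]$ such that
\begin{equation}
\Vert g\Vert_S\le\Vert g\Vert_E^{\,s}\quad\mbox{for all }g\in\Hol_1.\label{eq-two}
\end{equation}
The second concerns a function $G(w)=\sum_\nu G_\nu w^\nu$, $\nu\in\mathbb{N}_0^d$, which is holomorphic near $P(0,1)$. The norm
$\Vert G\Vert_2=(\sum_\nu|G_\nu|^2)^{1/2}$ equals the root mean square of $G$ on the unit torus. Hence it is at most
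$\Vert G\Vert_{P(0,1)}$, and it does not increase when $G$ is multiplied by a holomorphic function of modulus at most one.
Let $\Pi_KG$ be the part of the series with $\nu\in\{0,\ldots,K-1\}^d$, and put $C_d=d^{1/2}(4/3)^{d/2}$. With
$|\nu|=\nu_1+\ldots+\nu_d$, the sum of $4^{-|\nu|}$ over the remaining $\nu$ is at most $C_d^24^{-K}$. So the Cauchy--Schwarz
inequality gives, for $w\in P(0,1/2)$,
\begin{equation}
|G(w)|\le C_d\Vert G\Vert_2\quad\mbox{and}\quad|G(w)-\Pi_KG(w)|\le C_d\,2^{-K}\Vert G\Vert_2.\label{eq-tail}
\end{equation}

Fix $\rho>0$ such that $P(z,5\rho)\subseteq U$ for all $z\in\X$. Fix points $z_1,\ldots,z_q\in\X$ and a partition of $\X$ into Borel sets
$\X_j\subseteq P(z_j,\rho)$, $1\le j\le q$. Define a map $\varphi$ from $\X$ into the real Hilbert space
$\ell^2(\{1,\ldots,q\}\times\mathbb{N}_0^d)$ by
\[
\varphi(x)_{j,\nu}=\bigl((x-z_j)/(4\rho)\bigr)^\nu\ \mbox{ if }x\in\X_j,\qquad\varphi(x)_{j,\nu}=0\ \mbox{ otherwise.}
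\]
Then $\Vert\varphi(x)\Vert\le C_d$. If $g\in\Hol$ is real on $\X$, let $g^\sharp$ be the vector of the real parts of the Taylor
coefficients of the $q$ functions $w\mapsto g(z_j+4\rho w)$. It depends linearly on $g$, and
\begin{equation}
g(x)=\langle\varphi(x),g^\sharp\rangle\ \mbox{ for all }x\in\X,\qquad\Vert g^\sharp\Vert^2\le q\Vert g\Vert_U^2.\label{eq-env}
\end{equation}
Thus all responses and all linearized responses belong to one linear model, which does not depend on $\theta$.
Part (a) of the first lemma is classical, see Kolmogorov and Tikhomirov \cite{KT}.

\begin{lemma}\quad\label{lem-dim}\\
(a) As $\delta\to0$ one has $p(\delta)=O((\log(1/\delta))^d)$, and the functions $\mu(\cdot,\theta)$, $\theta\in\Theta$, can be covered by
$\exp\bigl(O((\log(1/\delta))^{d+1})\bigr)$ balls of radius $\delta$ in the norm $\Vert\cdot\Vert_\X$.\\
(b) If $d=1$, then $\lambda=\min_{\theta\in\Theta}\dim{\rm span}\,f_\theta(\X)$.
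\end{lemma}

\noindent{\bf Proof.} \ (a) A subspace of $H$ of dimension greater than $qK^d$ contains a unit vector $h$ such that the coordinates of
$g_{\theta,h}^\sharp$ with $\nu\in\{0,\ldots,K-1\}^d$ vanish. By (\ref{eq-tail}), $\Vert g_{\theta,h}\Vert_\X\le C_db\,2^{-K}$, and this is
less than $\delta/2$ for some $K=O(\log(1/\delta))$. With the same $K$, a covering is obtained by rounding these $qK^d$ coordinates of
$\mu(\cdot,\theta)^\sharp$ to a grid of mesh $\delta/2^{d+1}$ and dropping the others.

(b) Here $\lambda=\sup_\delta p(\delta)$. By (\ref{eq-L}) the map $h\mapsto g_{\theta,h}$ is injective on $L$, so $\lambda$ is at most the
minimum. Conversely, let $k$ be an integer not exceeding the minimum. For given $\theta$ choose a $k$-dimensional subspace $L$ of
${\rm span}\,f_\theta(\X)$. Then $h\mapsto\Vert g_{\theta,h}\Vert_\X$ is a norm on $L$, so (\ref{eq-L}) holds with some $\delta>0$.
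By uniform continuity it holds with the same $L$ and with $\delta/2$ in a neighborhood of $\theta$. Finitely many such neighborhoods
cover $\Theta$, whence $\lambda\ge k$.\eop

For any sequence $x_i$, $i\in\mathbb{N}$, in $\X$ put
\[
V_n=I+\sum_{i=1}^n\varphi(x_i)\otimes\varphi(x_i),\qquad u_n=\bigl\langle\varphi(x_n),V_{n-1}^{-1}\varphi(x_n)\bigr\rangle.
\]
We will use the variational formula
\begin{equation}
v_n(x,\theta)=\sup_{h\ne0}\ \frac{g_{\theta,h}(x)^2}{\Vert h\Vert^2+\sum_{i=1}^ng_{\theta,h}(x_i)^2}\label{eq-var}
\end{equation}
and its analogue for $u_n$. The next lemma applies the determinant argument of Lai and Wei \cite{LW} and Srinivas et al.\ \cite{SKKS}
to the linear model (\ref{eq-env}).

\begin{lemma}\quad\label{lem-pot}\\
There is a constant $C_1$, depending only on $\X$, $U$, and $b$, such that for every sequence of design points and all $n\ge2$
\[
\sum_{i=1}^nu_i\le C_1(\log n)^{d+1}\quad\mbox{and}\quad\sum_{i=1}^n\,\sup_{\theta\in\Theta}v_{i-1}(x_i,\theta)\le C_1(\log n)^{d+1}.
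\]
\end{lemma}

\noindent{\bf Proof.} \ One has $\det V_i=(1+u_i)\det V_{i-1}$. The diagonal entry of $V_n$ with index $(j,\nu)$ is at most
$1+n4^{-|\nu|}$. So Hadamard's inequality yields, with $K=\lceil\log_2n\rceil$,
\[
\sum_{i=1}^n\log(1+u_i)\le q\sum_\nu\log(1+n4^{-|\nu|})\le qK^d\log(1+n)+q\,n\,C_d^24^{-K}.
\]
Since $u_i\le C_d^2$ one has $u_i\le(1+C_d^2)\log(1+u_i)$, and the first bound follows. By (\ref{eq-env}),
\[
g_{\theta,h}(x_i)^2\le u_i\,\langle g_{\theta,h}^\sharp,V_{i-1}g_{\theta,h}^\sharp\rangle
\le u_i\Bigl(qb^2\Vert h\Vert^2+\sum_{k<i}g_{\theta,h}(x_k)^2\Bigr).
\]
Hence $v_{i-1}(x_i,\theta)\le\max\{1,qb^2\}\,u_i$ for all $\theta$ by (\ref{eq-var}), which gives the second bound.\eop

The following lemma says that, after imposing few linear conditions, every bounded holomorphic function is small wherever a given
function $r$ is small. It is a substitute for Weierstrass division. Division with norm estimates was used for a similar count of dimensions
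by Binyamini and Novikov \cite{BN}. We need a bound which is uniform in $r$ and linear in $\log(1/\Vert r\Vert_\X)$, and we obtain
it from a determinant.

\begin{lemma}\quad\label{lem-div}\\
There is a constant $C_0$, depending only on $\X$ and $U$, such that the following holds. Let $r\in\Hol_1$ with
$\varepsilon=\Vert r\Vert_\X>0$, let $n\ge2$, and let $0<\beta\le1$. Then there is a linear subspace ${\cal N}\subseteq\Hol$ of real
codimension at most $C_0\,\beta^{-1}(\log n)^{d-1}\log(1/\varepsilon)$ such that
\begin{equation}
|g(x)|\le C_0\Vert g\Vert_U\bigl(n^\beta|r(x)|+n^{-1}\bigr)\quad\mbox{for all }g\in{\cal N},\ x\in\X.\label{eq-div}
\end{equation}
\end{lemma}

\noindent{\bf Proof.} \ Fix $j\in\{1,\ldots,q\}$. By (\ref{eq-two}) there is a point $z_j'\in P(z_j,\rho)$ with
$|r(z_j')|\ge\varepsilon^{1/s}$, where $s$ can be chosen to depend only on $\X$ and $U$. We regard all functions as functions of
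$w=(z-z_j')/(4\rho)$. In this coordinate $U$ contains $P(0,1)$, and $\X_j$ is contained in $P(0,1/2)$.

Let $K=\lceil2\log_2n\rceil$, so that $K\le5\log n$ and $2^{-K}\le n^{-2}$. Let ${\cal P}$ be the range of $\Pi_K$, a complex space of
dimension $K^d$ with norm $\Vert\cdot\Vert_2$. Consider the operator
\[
T:{\cal P}\to{\cal P},\qquad T\psi=\Pi_K(r\psi).
\]
Its singular values are at most one since $|r|\le1$. In the basis of monomials, ordered by total degree, it is triangular with all
diagonal entries equal to $r(z_j')$. If exactly $k$ singular values are less than $n^{-\beta}$, it follows that
$\varepsilon^{K^d/s}\le|\det T|\le n^{-\beta k}$, and so
\[
k\le\frac{K^d\log(1/\varepsilon)}{s\,\beta\log n}\le\frac{5^d}{s\,\beta}\,(\log n)^{d-1}\log(1/\varepsilon).
\]
Let ${\cal N}_j$ consist of all $g\in\Hol$ for which $\Pi_Kg$ lies in the span of the left singular vectors of $T$ with singular values at
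least $n^{-\beta}$. Its real codimension is at most $2k$. For $g\in{\cal N}_j$ there is a $\psi\in{\cal P}$ with $T\psi=\Pi_Kg$ and
$\Vert\psi\Vert_2\le n^\beta\Vert g\Vert_U$. Then $\Pi_K(g-r\psi)=0$ and $\Vert g-r\psi\Vert_2\le2n^\beta\Vert g\Vert_U$. By (\ref{eq-tail}),
for $x\in\X_j$,
\[
|g(x)|\le|r(x)\psi(x)|+|(g-r\psi)(x)|\le C_d\Vert g\Vert_U\bigl(n^\beta|r(x)|+2n^{\beta-2}\bigr).
\]
So ${\cal N}={\cal N}_1\cap\ldots\cap{\cal N}_q$ has the required properties.\eop

We come to the lemma which takes over the roles of both (SI) and Lemma 2.3 of \cite{FGS}. With $a$ from (G), define
\begin{equation}
\beta=\frac1{8a},\qquad\varepsilon_n=\exp\Bigl(-\frac{\beta}{C_0}\cdot\frac{p(n^{-\beta})}{(\log n)^{d-1}}\Bigr),\quad n\ge2.\label{eq-eps}
\end{equation}

\begin{lemma}\quad\label{lem-key}\\
Assume (G). There is an $n_0$ such that on every path of the algorithm, for all $n\ge n_0$ and all $r\in\Hol_1$,
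\[
\Vert r\Vert_\X>\varepsilon_n\quad\mbox{implies}\quad\sum_{i=1}^n|r(x_i)|^2>n^{2\beta}.
\]
\end{lemma}

\noindent{\bf Proof.} \ Let $n\ge2\nst$. By Lemma \ref{lem-pot} there is a stage $m$ with $\nst\le m<n$ and
$v_m(x_{m+1},\theta_m)\le2C_1(\log n)^{d+1}/n$. Since $1/a=8\beta$, condition (G) gives
\begin{equation}
\max_{x\in\X}v_m(x,\theta_m)\le n^{-7\beta}\label{eq-small}
\end{equation}
as soon as $n$ exceeds a bound which does not depend on the path.

Suppose that $\Vert r\Vert_\X>\varepsilon_n$ and $\sum_{i=1}^n|r(x_i)|^2\le n^{2\beta}$. By (\ref{eq-eps}), the space ${\cal N}$ of
Lemma \ref{lem-div} has real codimension less than $p(n^{-\beta})$. Let $L$ be a subspace of dimension $p(n^{-\beta})$ which satisfies
(\ref{eq-L}) for $\theta=\theta_m$ and $\delta=n^{-\beta}$. The map $h\mapsto g_{\theta_m,h}$ from $L$ to $\Hol$ is linear over $\mathbb{R}$.
So there is a unit vector $h\in L$ such that $g=g_{\theta_m,h}$ belongs to ${\cal N}$. Using (\ref{eq-L}), (\ref{eq-var}), (\ref{eq-small}),
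and (\ref{eq-div}) in turn,
\[
n^{-2\beta}\le\Vert g\Vert_\X^2\le n^{-7\beta}\Bigl(1+\sum_{i=1}^mg(x_i)^2\Bigr)
\le n^{-7\beta}\Bigl(1+2C_0^2b^2\bigl(n^{4\beta}+n^{-1}\bigr)\Bigr).
\]
This implies $n^\beta\le1+4C_0^2b^2$, which is false for large $n$.\eop

\noindent\underbar{Remark.} \ Let $A\ne0$ be a bounded operator from $H$ into a Hilbert space, and suppose that
$|g_{\theta,h}(x)|\le b_0\Vert Ah\Vert$ for all $x\in\X$, $\theta$, and $h$. Abbreviate $\Sigma=(I+nM(\xi_n,\theta_n))^{-1}$,
$f=f_{\theta_n}(x)$, and $v=v_n(x,\theta_n)$. The greedy A-optimal rule maximizes $\Vert A\Sigma f\Vert^2/(1+v)$ over $x$, which is the
decrease of the trace of $A\Sigma A^*$. One has $v=\langle f,\Sigma f\rangle\le b_0\Vert A\Sigma f\Vert$ and
$\Vert\Sigma f\Vert^2\le v\le b^2$. So the criterion lies between $v^2/(b_0^2(1+b^2))$ and $\Vert A\Vert^2v$, and that rule satisfies (G)
with $a=2$.\eop

\section{Convergence of least squares estimators}
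Now the design points and the responses are random variables $X_i$ and $Y_i$, and $\thb\in\Theta$ is the true parameter point.
We adopt the adaptive regression model used in \cite{FGS}, which goes back to Lai and Wei \cite{LW}.
\begin{itemize}
\item[(A1)] For some filtration ${\cal F}_i$, $i\in\mathbb{N}_0$, the sequence $X_i$ is predictable and the sequence $Y_i$ is adapted.
\item[(A2)] The errors $e_i=Y_i-\mu(X_i,\thb)$ are square integrable martingale differences w.r.t.\ that filtration, and
$\sup_i{\rm E}(e_i^2\,|\,{\cal F}_{i-1})$ is almost surely finite.
\end{itemize}
Put
\[
S_n(\theta)=\sum_{i=1}^n\bigl(Y_i-\mu(X_i,\theta)\bigr)^2,\qquad D_n(\theta)=\sum_{i=1}^n\bigl(\mu(X_i,\theta)-\mu(X_i,\thb)\bigr)^2,
\]
and let $\LSn$ be a measurable minimizer of $S_n$ over $\Theta$. The distance of two responses is denoted by
\[
\Delta(\theta,\theta')=\Vert\mu(\cdot,\theta)-\mu(\cdot,\theta')\Vert_\X.
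\]
The noise is controlled by the quadratic form $Q_n=\langle Z_n,V_n^{-1}Z_n\rangle$, where $Z_n=\sum_{i=1}^ne_i\varphi(X_i)$. The recursion
for it is taken from \cite{LW}.

\begin{lemma}\quad\label{lem-noise}\\
Assume (A1) and (A2). Then for all $n$ and all $\theta\in\Theta$
\begin{equation}
\bigl|S_n(\theta)-S_n(\thb)-D_n(\theta)\bigr|\le{\textstyle\frac12}D_n(\theta)+2Q_n+2qb^2.\label{eq-noise}
\end{equation}
For every $\beta>0$ one has $Q_n=O(n^\beta)$ a.s. If ${\rm E}(e_i^2\,|\,{\cal F}_{i-1})\le1$ for all $i$, then
${\rm E}(Q_n)\le C_1(\log n)^{d+1}$ for $n\ge2$.
\end{lemma}

\noindent{\bf Proof.} \ Let $g=\mu(\cdot,\theta)-\mu(\cdot,\thb)$. By (\ref{eq-env}) the l.h.s.\ of (\ref{eq-noise}) equals
\[
2|\langle Z_n,g^\sharp\rangle|\le2Q_n^{1/2}\langle g^\sharp,V_ng^\sharp\rangle^{1/2}\le2Q_n+{\textstyle\frac12}\bigl(4qb^2+D_n(\theta)\bigr).
\]
Next, $V_n$ is ${\cal F}_{n-1}$-measurable and $V_n^{-1}\le V_{n-1}^{-1}$. Inserting $Z_n=Z_{n-1}+e_n\varphi(X_n)$ into $Q_n$ one gets
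\[
{\rm E}(Q_n\,|\,{\cal F}_{n-1})\le Q_{n-1}+u_n\,{\rm E}(e_n^2\,|\,{\cal F}_{n-1}).
\]
With Lemma \ref{lem-pot} this gives the bound on the expectation. That lemma also gives $\sum_nn^{-\beta}u_n<\infty$, by summing over dyadic
blocks. Hence the nonnegative variables $R_n=n^{-\beta}Q_n$ satisfy ${\rm E}(R_n\,|\,{\cal F}_{n-1})\le R_{n-1}+\eta_n$, $n\ge2$, with
predictable $\eta_n\ge0$ whose sum is a.s.\ finite. By the theorem of Robbins and Siegmund \cite{RS} such a sequence converges a.s.\ to a
finite limit.\eop

\begin{theorem}\quad\label{th-main}\\
Assume (B1)--(B4), (A1), (A2), and (G). Let the estimators $\widehat\theta_n$ employed by the algorithm be arbitrary. Then, with
$\varepsilon_n$ from (\ref{eq-eps}), almost surely
\begin{equation}
\Delta\bigl(\LSn,\thb\bigr)\le2b\,\varepsilon_n\quad\mbox{for all sufficiently large }n.\label{eq-main}
\end{equation}
In particular:\\
(a) $\limsup_{n\to\infty}\Delta(\LSn,\thb)\le2b\,e^{-c_*\lambda}$ a.s., where $c_*>0$ depends only on $\X$, $U$, and $a$.\\
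(b) Under (I) and (ED) one has $\LSn\asto\thb$.\\
(c) Under (ED') there is an $\alpha>0$, not depending on $\thb$, such that $\Delta(\LSn,\thb)=O(n^{-\alpha})$ a.s.
\end{theorem}

\noindent{\bf Proof.} \ Since $S_n(\LSn)\le S_n(\thb)$, inequality (\ref{eq-noise}) yields
\begin{equation}
D_n\bigl(\LSn\bigr)\le4Q_n+4qb^2,\label{eq-D}
\end{equation}
and the r.h.s.\ is $O(n^\beta)$ a.s. On the other hand, apply Lemma \ref{lem-key} to $r=(\mu(\cdot,\theta)-\mu(\cdot,\thb))/(2b)$.
For $n\ge n_0$ and all $\theta\in\Theta$ it shows that
\begin{equation}
\Delta(\theta,\thb)>2b\,\varepsilon_n\quad\mbox{implies}\quad D_n(\theta)>4b^2n^{2\beta}.\label{eq-sep}
\end{equation}
This proves (\ref{eq-main}). The lower limit of $p(n^{-\beta})/(\log n)^{d-1}$ is at least $\beta^{d-1}\lambda$, which gives (a) with
$c_*=\beta^d/C_0$. Under (ED) it follows that $\Delta(\LSn,\thb)\asto0$. By (B3) and (I), almost surely every cluster point of the sequence
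$\LSn$ equals $\thb$, and (B2) gives (b). Under (ED') the ratio $p(n^{-\beta})/(\log n)^{d-1}$ eventually exceeds a positive multiple of
$\log n$. So there is an $\alpha>0$ with
\begin{equation}
2b\,\varepsilon_n\le n^{-\alpha}\quad\mbox{for all large }n,\label{eq-alpha}
\end{equation}
which gives (c).\eop

For one factor, Lemma \ref{lem-dim} (b) turns the theorem into a statement on ranks.

\begin{corollary}\quad\label{cor-one}\\
Let $d=1$ and let the assumptions of Theorem \ref{th-main} hold. If each set $f_\theta(\X)$ spans a space of infinite dimension, then (I)
implies $\LSn\asto\thb$. If each of them spans a space of dimension at least $p$, then
$\limsup_{n\to\infty}\Delta(\LSn,\thb)\le2b\,e^{-c_*p}$ a.s.
\end{corollary}

\noindent\underbar{Remark.} \ The proof of Theorem \ref{th-main} applies to all $\Theta$-valued estimators which minimize $S_n$ up to
$O(n^\beta)$. This includes penalized least squares with a penalty bounded on $\Theta$. It also applies to the posterior distribution with
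density proportional to $\exp(-S_n(\theta)/2)$ w.r.t.\ a prior $\pi$ on $\Theta$. Suppose that
$\pi\{\theta:\Delta(\theta,\thb)\le n^{-1/2}\}\ge\exp(-n^\beta)$ for all large $n$. Then by (\ref{eq-noise}) and (\ref{eq-sep}) the posterior
mass of $\{\theta:\Delta(\theta,\thb)>2b\,\varepsilon_n\}$ is a.s.\ at most $\exp(-b^2n^{2\beta}+O(n^\beta))$. For any prior the supposition
holds for $\pi$-almost all $\thb$. Indeed, by Lemma \ref{lem-dim} (a) the points which violate it at stage $n$ have prior mass at most
$\exp(O((\log n)^{d+1})-n^\beta)$, and this is summable.\eop

Under (ED') the algorithm can be compared with all other designs. For the estimation of $\theta$ the comparison is in terms of the modulus
\[
\omega(\varepsilon)=\max\bigl\{{\rm d}_\Theta(\theta,\theta'):\ \theta,\theta'\in\Theta,\ \Delta(\theta,\theta')\le\varepsilon\bigr\}.
\]

\begin{theorem}\quad\label{th-opt}\\
Assume (B1)--(B4), (G), and (ED'), and let $\alpha$ be as in (\ref{eq-alpha}).\\
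(a) There are $c_1>0$ and $n_1$ such that on every path, for all $n\ge n_1$ and all $\theta\in\Theta$,
\[
\log\det\bigl(I+nM(\xi_n,\theta)\bigr)\ge c_1(\log n)^{d+1}.
\]
For no choice of $n\ge2$ design points does the l.h.s.\ exceed $C_1(\log n)^{d+1}$.\\
(b) Assume (A1), and let each error $e_i$ be standard normal and independent of ${\cal F}_{i-1}$. Then
\[
\sup_{\thb\in\Theta}\mathbb{P}_{\thb}\Bigl({\rm d}_\Theta(\LSn,\thb)>\omega(n^{-\alpha})\Bigr)\longrightarrow0,
\]
whereas for every sequential design and every estimator $\widetilde\theta_n$ based on $n$ observations
\[
\sup_{\thb\in\Theta}\mathbb{P}_{\thb}\Bigl({\rm d}_\Theta(\widetilde\theta_n,\thb)\ge{\textstyle\frac12}\omega(n^{-1/2})\Bigr)\ge{\textstyle\frac14}.
\]
If $\omega(\varepsilon)=O(\omega(\varepsilon^2))$ as $\varepsilon\to0$, as is the case for a modulus of exact order
$(\log(1/\varepsilon))^{-\gamma}$, then the algorithm with least squares estimation attains the minimax rate over all sequential designs.
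\end{theorem}

\noindent{\bf Proof.} \ (a) Let $L$ be a subspace of dimension $p(n^{-\alpha})$ satisfying (\ref{eq-L}) for $\theta$ and $\delta=n^{-\alpha}$.
For a unit vector $h\in L$ and large $n$, Lemma \ref{lem-key} applies to $r=g_{\theta,h}/b$ and gives
$\langle h,nM(\xi_n,\theta)h\rangle>b^2n^{2\beta}$. So at least $p(n^{-\alpha})$ eigenvalues of $nM(\xi_n,\theta)$ exceed $b^2n^{2\beta}$, and
(ED') gives the lower bound. For any design points the logarithm of the determinant equals $\sum_{i=1}^n\log(1+v_{i-1}(x_i,\theta))$, so the upper
bound follows from Lemma \ref{lem-pot}.

(b) By (\ref{eq-D})--(\ref{eq-alpha}), for large $n$ the first event implies $Q_n>b^2(n^{2\beta}-q)$. Its probability tends to zero uniformly in
$\thb$ by Markov's inequality and Lemma \ref{lem-noise}. The lower bound is the usual two-point argument. Choose $\theta,\theta'$ attaining
$\omega(n^{-1/2})$. Under any sequential design the two distributions of the first $n$ observations have Kullback--Leibler divergence at most $1/2$,
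and hence total variation distance at most $1/2$. So the probabilities of the second event under $\thb=\theta$ and $\thb=\theta'$ add up to at least
$1/2$. Finally, iterating $\omega(\varepsilon)=O(\omega(\varepsilon^2))$ gives $\omega(n^{-\alpha})=O(\omega(n^{-1/2}))$.\eop

\section{Sharpness of the dimension condition}
We show that a large finite value of $\lambda$ does not suffice for consistency, and that the bound of Theorem \ref{th-main} (a) is correct up to
the constant in the exponent. The failure is caused by the design, so that no change of the estimator helps. For $d\ge2$ the linearizations in the
models below have infinite rank. Thus Corollary \ref{cor-one} does not extend to several factors.

\begin{theorem}\quad\label{th-sharp}\\
Let $d\ge1$, $\X=[0,2\pi]^d$, $U=\{z\in\mathbb{C}^d:|{\rm Im}\,z_j|<1,\ 1\le j\le d\}$, and $b=1$. There is a constant $C$, depending only on $d$,
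such that for every $\lambda_0<\infty$ there is a model with the following properties.\\
(a) $\Theta$ is a compact convex subset of $H$, $f_\theta(x)$ is the gradient of $\mu(x,\theta)$, conditions (B1)--(B4) and (I) hold, and
$\lambda_0\le\lambda<\infty$.\\
(b) Let the errors be independent and standard normal, and run the algorithm (\ref{eq-rule}) with any fixed starting points, any adaptive estimators,
and any measurable rule for ties. Then for every sequence of estimators $\widetilde\theta_n$ there is a $\thb\in\Theta$ such that
\[
\mathbb{P}_{\thb}\Bigl(\limsup_{n\to\infty}\Delta(\widetilde\theta_n,\thb)\ge e^{-C\lambda}\Bigr)>0.
\]
\end{theorem}

\noindent{\bf Proof.} \ Write $x=(t,z)$ with $t\in[0,2\pi]$ and $z\in[0,2\pi]^{d-1}$. For an integer $k\ge3$ let $t_j=2\pi j/k$, $1\le j\le k$, and
consider the Fej\'er kernels
\[
\ell_j(t)=\frac1k\sum_{|l|<k}\Bigl(1-\frac{|l|}k\Bigr)e^{{\rm i}l(t-t_j)}.
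\]
They are nonnegative and add up to one, and $\ell_j(t_i)$ equals one for $i=j$ and zero otherwise. Put $s(t)=\sin^2(kt/2)$ and $w_j=(1-s)\ell_j$.
The zeros of $s$ are the points $t_j$, modulo $2\pi$. Let $H=\mathbb{R}\oplus\ell^2(\{3,\ldots,k\}\times\mathbb{N}_0^{d-1})$, with elements
$\theta=(\tau,\eta)$, and let $\Theta$ be given by $0\le\tau\le2\pi$ and $|\eta_{j,m}|\le2^{-|m|}$. For $d=1$ the index $m$ takes just one value,
with $|m|=m\cdot z=0$. Define
\[
\mu(x,\theta)=\varrho\,\Bigl(w_1(t)\cos\tau+w_2(t)\sin\tau+{\textstyle\frac12}\tau s(t)
+\sum_{j=3}^kw_j(t)\sum_m\eta_{j,m}\,e^{-2|m|}\cos(m\cdot z)\Bigr),
\]
and let $f_\theta(x)$ be the gradient in $H$ of this expression.

(a) On $U$ one has $|s|\le e^k$, $|w_j|\le e^{2k}$, and $|\cos(m\cdot z)|\le e^{|m|}$. So (B1)--(B4) hold with $b=1$ if $\varrho=e^{-C'k}$, for a
suitable $C'$ depending only on $d$. The responses at $t=t_1,\ldots,t_k$ determine $\cos\tau$, $\sin\tau$, and $\eta$. Any point with $s(t)>0$ then
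determines $\tau$. So (I) holds.

Let $L$ be spanned by the coordinates $\eta_{j,m}$ with $|m|\le R$, where $R\in\mathbb{N}$. Its dimension is $(k-2)\binom{R+d-1}{d-1}$. The functions
$\cos(m\cdot z)$ are orthogonal with mean square at least $1/2$. Averaging $g_{\theta,h}(t_j,z)^2$ over $z$ and over $j\ge3$ gives
$\Vert g_{\theta,h}\Vert_\X\ge\varrho\,e^{-2R}(2k)^{-1/2}\Vert h\Vert$ on $L$. Hence
\begin{equation}
\lambda\ge\frac{k-2}{2^{d-1}(d-1)!}\,,\label{eq-lam}
\end{equation}
which exceeds $\lambda_0$ for large $k$. Any subspace of dimension greater than $1+\dim L$ contains a unit vector $h$ orthogonal to $L$ and to the
$\tau$-axis, and for such vectors $\Vert g_{\theta,h}\Vert_\X=O(e^{-R})$. So $\lambda$ is finite.

(b) The vectors $f_\theta(t_1,z)$ and $f_\theta(t_2,z)$ lie on the $\tau$-axis, with coordinates $-\varrho\sin\tau$ and $\varrho\cos\tau$. Therefore
\[
f_\theta(t,z)=\sum_{j=1}^kw_j(t)f_\theta(t_j,z)+{\textstyle\frac12}s(t)\bigl(-\sin\tau\,f_\theta(t_1,z)+\cos\tau\,f_\theta(t_2,z)\bigr).
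\]
Since $v_n(x,\theta)^{1/2}$ is a norm of $f_\theta(x)$, the triangle inequality gives
\[
v_n((t,z),\theta)^{1/2}\le\bigl(1-s(t)+s(t)/\sqrt2\,\bigr)\max_{1\le j\le k}v_n((t_j,z),\theta)^{1/2}.
\]
The maximum on the right is positive. So every point chosen by (\ref{eq-rule}) has $s(t)=0$, whatever $\theta_n$ is.

The responses of $\theta'=(0,0)$ and $\theta''=(2\pi,0)$ differ by $\pi\varrho\,s(t)$. Hence under both parameter points the entire data sequence is
the same function of $Y_1,\ldots,Y_{\nst}$ and the later errors. The two normal distributions of $(Y_1,\ldots,Y_{\nst})$ are mutually absolutely
continuous, and so are the two distributions of the data sequence. As $\Delta(\theta',\theta'')=\pi\varrho>2\varrho$, the events
\[
\Bigl\{\limsup_{n\to\infty}\Delta(\widetilde\theta_n,\theta')<\varrho\Bigr\}\quad\mbox{and}\quad
\Bigl\{\limsup_{n\to\infty}\Delta(\widetilde\theta_n,\theta'')<\varrho\Bigr\}
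\]
are disjoint. If the first has probability one under $\theta'$, then the second has probability zero under $\theta''$. It remains to note that
$\varrho\ge e^{-C\lambda}$ with $C=3\cdot2^{d-1}(d-1)!\,C'$, by (\ref{eq-lam}) and $k\le3(k-2)$.\eop

\noindent\underbar{Remark.} \ In Corollary \ref{cor-one} analyticity cannot be weakened to infinite differentiability. Take nonnegative $C^\infty$
functions $w_1,w_2,w_3,s$ on $[0,2\pi]$ with maximum one and disjoint supports, and let
\[
\mu(t,\theta)=w_1(t)\cos\tau+w_2(t)\sin\tau+{\textstyle\frac12}\tau s(t)+w_3(t)\sum_{m\ge0}\eta_m\,e^{-2m}\cos(mt).
\]
This model is identifiable and its linearizations have infinite rank. Since $\max\{|\sin\tau|,|\cos\tau|\}>1/2$, no point with $s(t)>0$ is ever chosen.
So again $\tau=0$ and $\tau=2\pi$ cannot be told apart with certainty.\eop

\section{Two inverse problems}
We begin with an example in one factor, where no quantitative estimate has to be checked.\\[1ex]
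\underbar{Example.} \ Let $H=H^1(0,1)$, and let $\Theta$ be the set of nonnegative functions in a closed ball of $H$ centered at zero, with the supremum
metric. Let $\X$ be a nondegenerate compact interval in $(0,\infty)$. Put $\mu(x,\theta)=u_x(0)$, where
\[
-u_x''+(\theta+x)u_x=0\ \mbox{ on }(0,1),\qquad u_x'(0)=-1,\quad u_x(1)=0.
\]
The linearization is $g_{\theta,h}(x)=-\int_0^1h\,u_x^2$. By the Lax--Milgram lemma, (B3) and (B4) hold on the right half plane. Condition (I) follows from the
Borg--Marchenko theorem, by which the Weyl function, here $-1/\mu(\cdot,\theta)$, determines the potential, see \cite{GS}. Suppose that the functions $u_x^2$,
$x\in\X$, spanned a space of finite dimension. By the identity theorem that space would contain $u_x^2$ for all $x>0$. But the maximum principle gives
$0\le u_x(y)/u_x(0)\le e^{-y\sqrt x}$. So $u_x^2/u_x(0)^2$ has supremum one while its integral tends to zero as $x\to\infty$, which is impossible in finite
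dimension. Thus Corollary \ref{cor-one} gives strong consistency.\eop

We turn to the Calder\'on problem. Let $D$ be the open unit disc in $\mathbb{R}^2$ and let $D_0$ be a concentric open disc of smaller radius. Let $H$ be
the Sobolev space $H_0^4(D_0)$, with functions extended by zero. Let $\Theta$ be a closed ball of positive radius in $H$, centered at zero, with the supremum
metric. It is compact, and it is bounded in $C^2$. The conductivity is $\sigma=e^\theta$.

The experimental region is $\X=\Gamma\times\Gamma$, where $\Gamma\subseteq[0,2\pi]$ is any nondegenerate closed interval of angles. At $x=(t,t')$ a unit current
is driven between point electrodes at the boundary points with angles $t$ and $t'$. The mean response is the voltage between these points, taken relative to
the conductivity one. These are the `bisweep data' of Hyv\"onen, Piiroinen, and Seiskari \cite{HPS}, from whom we take the analyticity in the angles and the use
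of polarization.

To give formulas, define for $y\in D_0$
\[
E_t(y)=-\frac1\pi\,\frac{y-(\cos t,\sin t)}{1+|y|^2-2(y_1\cos t+y_2\sin t)},\qquad F_{(t,t')}=E_t-E_{t'}.
\]
For conductivity one, a boundary current $j$ of mean zero produces on $D_0$ the potential gradient $\int E_t\,j(t)\,{\rm d}t=\int F_{(t,0)}\,j(t)\,{\rm d}t$.
For a vector field $F\in L^2(D_0)$ put $\Psi_\theta F=F+\nabla w$ on $D_0$, where $w\in H^1(D)$ solves
\[
\int_D\sigma\,\nabla w\cdot\nabla\phi=\int_{D_0}(1-\sigma)F\cdot\nabla\phi\quad\mbox{for all }\phi\in H^1(D).
\]
The operator $\Psi_\theta$ turns the potential gradient for conductivity one into the potential gradient for conductivity $\sigma$ and the same current.
The mean response and its derivative in direction $h$ are
\begin{equation}
\mu(x,\theta)=\int_{D_0}(1-\sigma)\,F_x\cdot\Psi_\theta F_x,\qquad
g_{\theta,h}(x)=-\int_{D_0}h\,\sigma\,\Psi_\theta F_x\cdot\Psi_\theta F_x,\label{eq-eit}
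\end{equation}
and $f_\theta(x)\in H$ is the vector representing the latter functional. For complex vectors the dot denotes the bilinear product.

We will use the stability theorem of Barcel\'o, Faraco, and Ruiz \cite{BFR}. Consider conductivities on $D$ which obey a common positive lower bound and a
common bound in a H\"older norm. Then there are $C,\alpha'>0$ such that
\begin{equation}
\Vert\sigma-\sigma'\Vert_\infty\le C\,(\log(1/\varepsilon))^{-\alpha'}\label{eq-bfr}
\end{equation}
whenever $\varepsilon$ is small and the Dirichlet-to-Neumann maps of $\sigma$ and $\sigma'$ differ by at most $\varepsilon$ as operators from
$H^{1/2}(\partial D)$ to $H^{-1/2}(\partial D)$.

\begin{theorem}\quad\label{th-eit}\\
The model (\ref{eq-eit}), with $H$, $\Theta$, and $\X$ as above, satisfies (B1)--(B4), (I), and (ED') with $d=2$. Under (A1), (A2), and (G) there are
$\alpha,\alpha'>0$ such that, for every $\thb\in\Theta$ and whichever estimators are employed by the algorithm, almost surely
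\[
\Delta\bigl(\LSn,\thb\bigr)=O(n^{-\alpha})\quad\mbox{and}\quad\bigl\Vert\LSn-\thb\bigr\Vert_\infty=O\bigl((\log n)^{-\alpha'}\bigr).
\]
\end{theorem}

\noindent{\bf Proof.} \ Let $\X^*=[0,2\pi]^2$. The letter $C$ denotes constants which do not depend on $\theta$, nor on the frequencies chosen below.
There are four steps.\\
\underbar{Step 1.} Verify (B3) and (B4).\\
\underbar{Step 2.} Show that for all $\theta\in\Theta$ and all $k\in\mathbb{R}^2$ with $|k|\ge C$ there are functions $A_k$ and $B_k$ on $D_0$ with
$\Vert A_k\Vert_{L^2}\le C|k|^{-1}$ and $\Vert B_k\Vert_{L^1}\le C|k|^{-2}$ such that
\begin{equation}
\Bigl|\int_{D_0}h\,\bigl(e^{{\rm i}k\cdot y}+A_k+B_k\bigr)\,{\rm d}y\Bigr|\le Ce^{2|k|}\,\Vert g_{\theta,h}\Vert_{\X^*}\quad\mbox{for all }h\in H.\label{eq-four}
\end{equation}
\underbar{Step 3.} Deduce (ED').\\
\underbar{Step 4.} Show that $\omega(\varepsilon)\le C(\log(1/\varepsilon))^{-\alpha'}$ for small $\varepsilon$.\\
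Step 4 implies (I), and the rates then follow from Theorem \ref{th-main} (c).\\[1ex]
\underbar{Ad Step 1.} For real $t$ the denominator of $E_t(y)$ is bounded away from zero on $D_0$. So $t\mapsto E_t$ extends to a bounded holomorphic map from
a strip around the real axis into $L^2(D_0)$. Let $U$ be the product of two such strips. By the Lax--Milgram lemma the operators $\Psi_\theta$ are uniformly
bounded on $L^2(D_0)$ and depend continuously on $\theta$ in operator norm. Now (B3) and (B4) follow from (\ref{eq-eit}) and $\Vert h\Vert_\infty\le C\Vert h\Vert$.\\[1ex]
\underbar{Ad Step 2.} Since $F_{(t,0)}-F_{(t',0)}=F_{(t,t')}$, polarization gives
\[
2\int_{D_0}h\,\sigma\,\Psi_\theta F_{(t,0)}\cdot\Psi_\theta F_{(t',0)}=g_{\theta,h}(t,t')-g_{\theta,h}(t,0)-g_{\theta,h}(t',0).
\]
Let $u_+$ and $u_-$ be complex solutions of ${\rm div}(\sigma\nabla u)=0$ in the disc $2D$, with normal derivatives $j_+$ and $j_-$ on $\partial D$.
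Integrating the last identity against $j_+(t)j_-(t')$ one gets
\begin{equation}
\Bigl|\int_{D_0}h\,\sigma\,\nabla u_+\cdot\nabla u_-\Bigr|\le{\textstyle\frac32}\Vert j_+\Vert_{L^1}\Vert j_-\Vert_{L^1}\Vert g_{\theta,h}\Vert_{\X^*}.\label{eq-pol}
\end{equation}
We insert the exponentially growing solutions of Sylvester and Uhlmann \cite{SU}, and we recall their construction in the form given by H\"ahner \cite{Haehner}.
Let $W=\sigma^{-1/2}\nabla^2\sigma^{1/2}$, where $\nabla^2$ is the Laplacian. This function is bounded uniformly in $\theta$. If $\zeta\in\mathbb{C}^2$ and
$\zeta\cdot\zeta=0$, then $u=\sigma^{-1/2}e^{{\rm i}\zeta\cdot y}(1+\psi)$ is a solution provided that
\[
(-\nabla^2-2{\rm i}\,\zeta\cdot\nabla)\psi=-W(1+\psi).
\]
In suitable orthonormal coordinates $\zeta=\gamma\,(1,{\rm i})$ with $\gamma=|\zeta|/\sqrt2$. The functions $e^{{\rm i}m\cdot y}$ with
$m\in\mathbb{Z}\times(\mathbb{Z}+\frac12)$ form an orthogonal basis of $L^2$ on the square $[-\pi,\pi]^2$, which contains $2D$. The operator on the left
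multiplies them by $|m|^2+2\gamma m_1+2{\rm i}\gamma m_2$, where $|m|$ is now the Euclidean norm. The imaginary part has modulus at least $\gamma$, and for
$|m|>4\gamma$ the real part is at least $|m|^2/2$. So the multiplier has modulus at least $\max\{\gamma,|m|/4\}$. For $\gamma\ge1+2\Vert W\Vert_\infty$ a Neumann
series therefore gives a solution with $\Vert\psi\Vert_{L^2}\le C/\gamma$ and $\Vert\nabla\psi\Vert_{L^2}\le C$. It follows that
\[
\sigma^{1/2}\nabla u=e^{{\rm i}\zeta\cdot y}({\rm i}\zeta+R),\qquad R={\rm i}\zeta\psi+\nabla\psi-{\textstyle\frac12}(1+\psi)\nabla\theta,\qquad\Vert R\Vert_{L^2}\le C.
\]
Take $\zeta_\pm=(k\pm{\rm i}k^\perp)/2$, where $k^\perp$ is $k$ rotated by a right angle. Then $\zeta_++\zeta_-=k$ and $\zeta_+\cdot\zeta_-=|k|^2/2$, so
\begin{eqnarray*}
\sigma\nabla u_+\cdot\nabla u_-&=&e^{{\rm i}k\cdot y}\bigl(-{\textstyle\frac12}|k|^2+{\rm i}(\zeta_+\cdot R_-+\zeta_-\cdot R_+)+R_+\cdot R_-\bigr)\\
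&=&-{\textstyle\frac12}|k|^2\bigl(e^{{\rm i}k\cdot y}+A_k+B_k\bigr).
\end{eqnarray*}
Here $A_k$ and $B_k$ come from the second and the third term, and they obey the stated bounds. The functions $u_\pm$ have $L^2$-norm at most $Ce^{|k|}$ on $2D$,
and they are harmonic in a fixed annulus around $\partial D$. Hence $|j_\pm|\le Ce^{|k|}$, and (\ref{eq-pol}) gives (\ref{eq-four}).\\[1ex]
\underbar{Ad Step 3.} Fix a real function $\chi\in C_c^\infty(D_0)$ with integral one, and put $\widehat\chi(k)=\int\chi\,e^{{\rm i}k\cdot y}{\rm d}y$. Fix
$l\in\mathbb{N}$ so large that the sum of $|\widehat\chi(k)|$ over all nonzero $k\in l\mathbb{Z}^2$ is at most $1/8$. For a large multiple $K$ of $l$ let
$J=l\mathbb{Z}^2\cap[K,2K)^2$, a set of $(K/l)^2$ points. For $c\in\mathbb{R}^J$, with Euclidean norm $|c|$, define
\[
h_c(y)=2\chi(y)\sum_{k\in J}c_k\cos(k\cdot y).
\]
Orthogonality on $[-\pi,\pi]^2$ gives $\Vert h_c\Vert_{L^2}\le C|c|$. The Cauchy--Schwarz inequality gives $\Vert h_c\Vert_\infty\le CK|c|$ and, for the norm
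of $H$, $\Vert h_c\Vert\le CK^5|c|$.

The integrals in (\ref{eq-four}) for $h=h_c$ and $k\in J$ form a vector $c+N_1c+N_2c$ of $\mathbb{C}^J$. Here $I+N_1$ is the matrix with entries
$\widehat\chi(k-k')+\widehat\chi(k+k')$, and $(N_2c)_k=\int h_c(A_k+B_k)$. The absolute row and column sums of $N_1$ are at most $1/4$, so $|N_1c|\le|c|/4$.
By Step 2, each of the $(K/l)^2$ functionals $c\mapsto(N_2c)_k$ has norm at most $C/K$. So the Hilbert--Schmidt norm of $N_2$, as a map between real spaces,
is bounded independently of $K$. Hence only a bounded number of its singular values exceed $1/4$, and $|N_2c|\le|c|/4$ on a subspace of $\mathbb{R}^J$ of
codimension at most $C$. On that subspace (\ref{eq-four}) yields
\[
{\textstyle\frac12}|c|\le CKe^{6K}\,\Vert g_{\theta,h_c}\Vert_{\X^*}.
\]
In particular $c\mapsto h_c$ is injective there, and $\Vert g_{\theta,h_c}\Vert_{\X^*}\ge e^{-CK}\Vert h_c\Vert$. Apply (\ref{eq-two}) with $S=\X^*$ and $E=\X$ to
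$g_{\theta,h_c}/(b\Vert h_c\Vert)$. It shows that the same inequality holds with $\X$ in place of $\X^*$ and a larger $C$. Thus
$p(e^{-CK})\ge(K/l)^2-C$ for all large multiples $K$ of $l$. Since $p$ is nonincreasing, (ED') follows.\\[1ex]
\underbar{Ad Step 4.} Let $r=\mu(\cdot,\theta)-\mu(\cdot,\theta')$ with $\Vert r\Vert_\X\le\varepsilon$. By (\ref{eq-two}), $|r|\le C\varepsilon^s$ on a fixed complex
neighborhood of $\X^*$. By Cauchy's estimates the $C^2$-norm of the periodic function $r$ is at most $C\varepsilon^s$. Let ${\cal R}_\theta$ and $\Lambda_\theta$ be the
Neumann-to-Dirichlet and the Dirichlet-to-Neumann map. By polarization, ${\cal R}_\theta-{\cal R}_{\theta'}$ acts on currents of mean zero, modulo constants, through the
kernel $\frac12\bigl(r(t,0)+r(t',0)-r(t,t')\bigr)$. So its norm from $H^{-1/2}$ to $H^{1/2}$ is at most $C\varepsilon^s$. The maps $\Lambda_\theta$ are uniformly
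bounded, and $\Lambda_\theta-\Lambda_{\theta'}=\Lambda_\theta({\cal R}_{\theta'}-{\cal R}_\theta)\Lambda_{\theta'}$. Hence (\ref{eq-bfr}) applies with $C\varepsilon^s$ in
place of $\varepsilon$. Finally, $\Vert\theta-\theta'\Vert_\infty\le C\Vert e^\theta-e^{\theta'}\Vert_\infty$.\eop

\noindent\underbar{Remark.} \ No sequential design achieves a minimax rate for the conductivity which is better than a power of $\log n$. This follows by the counting
argument of Mandache \cite{Mandache}. Choosing signs for $N^2$ disjoint bumps of width proportional to $1/N$ gives $2^{N^2}$ elements of $\Theta$ at mutual distances of
order $N^{-4}$. If $N^2$ is a large multiple of $(\log(1/\varepsilon))^3$, then by Lemma \ref{lem-dim} (a) two of them have responses within $\varepsilon$ of each other.
So $\omega(\varepsilon)\ge c\,(\log(1/\varepsilon))^{-6}$ for small $\varepsilon$ and some $c>0$, and the lower bound of Theorem \ref{th-opt} (b) applies.\eop

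\end{document}
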